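# Stochastic Linear-quadratic Control Problems with Many Affine Constraints of Hermite Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a uniformly convex stochastic linear-quadratic problem for $dX=(AX+Bu)dt+(CX+Du)dW$, with constant matrices and a scalar Brownian motion. For a real $\mu$, we constrain $\mathbb E[X(T)e^{\mu W(T)}W(T)^k]$ for $k\le N$, orthonormalize the weights, and study the Gram matrix of the dual problem. This matrix is invertible exactly when $(A+\mu C,B+\mu D)$ is controllable. In that case we determine the order of every eigenvalue as $N$ grows. Each *complex* $z$ at which $(A+zC,B+zD)$ is uncontrollable contributes, with multiplicity, an eigenvalue of order $(T|z-\mu|^2)^N/N!$ times an integer power of $N$. All other eigenvalues have polynomial size, with exponents given by a Smith normal form. Generically, factorially small eigenvalues occur with one input and do not occur with two or more. We also characterize the reachable conditional expectations $\mathbb E[X(T)\mid W(T)]$ and classify the growth of the optimal value.

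## 1 Introduction

Stochastic linear-quadratic control problems (SLQ problems) are a basic model of stochastic control [2]. Constrained versions have been studied with quadratic constraints [3], linear constraints on the expected terminal state [4] and a prescribed terminal state [5]. Duality under general expectation constraints is treated in [6].

Gou, Huang, Long and Kang [1] solve SLQ problems with finitely many affine constraints having random weights. Their dual function is quadratic, and their *invertibility assumption* requires its Gram matrix to be positive definite. They show that this follows from the linear independence of certain processes. Their motivation is that many affine constraints can approximate a more complicated constraint. This raises a quantitative question: **how fast does invertibility deteriorate as constraints are added?** We answer it for constant state coefficients and for weights $e^{\mu W(T)}p(W(T))$, where $p$ is a polynomial of degree at most $N$. Both worked examples of [1] are the case $N=0$ of this family.

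The closest results for stochastic systems are qualitative. They include the rank condition of [4], criteria for exact [7], approximate [8, 9] and partial approximate controllability [10], and the recent classification [11]. Quantitative results concern Gramians of fixed size on short horizons, in the deterministic case [12, 13] and the stochastic case [14]. Frequency-dependent Kalman matrices, and the loss of regularity they cause, are familiar in the control of parabolic systems [15, 16]. We know of no earlier estimates for the spectrum of the Gram matrix of [1] as its size grows.

The paper makes two contributions.

1. On the side of method, we identify exactly the set of reachable conditional expectations $\mathbb E[X(T)\mid W(T)]$, and the minimal control energy up to constants (Theorem 3.2). The set is described by regularity of Malliavin–Sobolev type and finitely many linear conditions.
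2. On the side of results, we find the order of every eigenvalue of the Gram matrix whenever it is invertible (Theorem 4.1). The smallest one either has order $N^{-\kappa}$ for a computable integer $\kappa\ge0$, or decays factorially. Factorial decay can occur even if $(A+zC,B+zD)$ is controllable for all real $z$.

Our tools are classical: the Segal–Bargmann transform [17], systems over a polynomial ring [18], and the Smith normal form [19]. The separation of finitely many very small eigenvalues resembles the splitting phenomenon for Toeplitz matrices [20].

Section 2 formulates the problem and gives two motivating examples. Section 3 determines the reachable targets. Section 4 determines the spectrum and gives consequences and examples. Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem Formulation

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathcal F$, and let $\mathcal U=\mathcal L^2_{\mathcal F}([0,T],\mathbb R^m)$. The state equation is
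$$
dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(0)=\xi\in\mathbb R^n, \tag{1}
$$
where $A,C\in\mathbb R^{n\times n}$ and $B,D\in\mathbb R^{n\times m}$ are constant. The cost is
$$
J(u)=\mathbb E\Big[\int_0^Tq(t,X,u)\,dt+q_T(X(T))\Big].
$$
Here $q(t,\cdot,\cdot)$ and $q_T$ are polynomials of degree at most two. Their coefficients are bounded, and are progressively measurable and $\mathcal F_T$-measurable, respectively.

**Assumption 2.1.** The quadratic part of $u\mapsto J(u)$ is $\langle\mathcal Hu,u\rangle$ with $\mathcal H\ge\varepsilon\,\mathrm{Id}$ for some $\varepsilon>0$.

This is assumed throughout. The operator $\mathcal H$ is bounded and self-adjoint, and
$$
J(u)=J(u^\circ)+\langle\mathcal H(u-u^\circ),u-u^\circ\rangle,
$$
where $(X^\circ,u^\circ)$ is the unconstrained optimal pair.

Define the Hermite polynomials by $e^{zx-z^2/2}=\sum_k\mathrm{He}_k(x)z^k/k!$. For a fixed $\mu\in\mathbb R$, the random variables
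$$
\eta_k=\frac{e^{\mu W(T)-\mu^2T}}{\sqrt{k!}}\,\mathrm{He}_k\Big(\frac{W(T)-2\mu T}{\sqrt T}\Big),\qquad k\ge0,
$$
form an orthonormal basis of $L^2(\sigma(W(T)))$.

**Problem 2.1.** Given a target $\eta\in L^2(\sigma(W(T));\mathbb R^n)$, find
$$
V_N=\inf\{J(u):\ \mathbb E[(X(T)-\eta)\eta_k]=0,\ k=0,\dots,N\}.
$$

There are $l=n(N+1)$ scalar constraints. Denote their weights $\eta_ke_i$ by $\gamma_1,\dots,\gamma_l$, where $(e_i)$ is the standard basis. Let $\mathcal Tu$ be the terminal state of (1) when $\xi=0$. By Itô's formula,
$$
\mathcal T^*\gamma=B^\top R+D^\top r,\qquad dR=-(A^\top R+C^\top r)\,dt+r\,dW,\quad R(T)=\gamma. \tag{2}
$$
The dual function $y\mapsto\inf_u\{J(u)+2\sum_iy_i\mathbb E\langle X(T)-\eta,\gamma_i\rangle\}$ has quadratic part $-\langle\Gamma_Ny,y\rangle$, where
$$
\Gamma_N=\big(\langle\mathcal H^{-1}\mathcal T^*\gamma_i,\mathcal T^*\gamma_j\rangle\big)_{i,j\le l}.
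$$
We write $\lambda_1(N)\le\dots\le\lambda_l(N)$ for its eigenvalues.

**Remark 2.1.** Whenever [1, Theorem 3.1] applies, comparing the two formulas for the dual function gives $\Gamma_N=\mathbb E\int_0^T\rho^\top S^{-1}\rho\,dt$ in the notation of that paper. Thus $\Gamma_N$ is the matrix in the invertibility assumption. It is unchanged if some constraints are inequalities.

Introduce the $n\times nm$ polynomial matrices
$$
K(z)=[K_0(z),\dots,K_{n-1}(z)],\qquad K_j(z)=(A+zC)^j(B+zD),
$$
$$
M(\zeta)=\big[\zeta^{2j+1}K_j(1/\zeta)\big]_{j=0}^{n-1}=\big[(\zeta^2A+\zeta C)^j(\zeta B+D)\big]_{j=0}^{n-1}.
$$

**Definition 2.1.** Suppose that $\operatorname{rank}K(\mu)=n$.

(i) Let $\Delta$ be the monic greatest common divisor of the $n\times n$ minors of $K$, and let $\nu=\deg\Delta$. List its complex zeros $z_1,\dots,z_\nu$ with multiplicity, so that $0<|z_1-\mu|\le\dots\le|z_\nu-\mu|$.

(ii) Let $0\le\kappa_1\le\dots\le\kappa_n=\kappa$ be the orders of vanishing at $0$ of the invariant factors of $M$. Equivalently, $\kappa_1+\dots+\kappa_i$ is the least order of vanishing at $0$ of an $i\times i$ minor of $M$.

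In particular, $\nu=0$ means that $(A+zC,B+zD)$ is controllable for every complex $z$.

We write $a\lesssim b$ if $a\le cb$, and $a\asymp b$ if also $b\lesssim a$. The constants may depend on the system, the cost, $T$ and $\mu$. They never depend on $N$ or on the index of an eigenvalue.

### 2.2 Motivating Examples

In both examples $T=1$, $\mu=0$ and $J(u)=\|u\|^2$. Put $H_k(t)=t^{k/2}\mathrm{He}_k(W(t)/\sqrt t)$. For each $t$ these variables are orthogonal, with $\mathbb EH_k(t)^2=k!\,t^k$.

**Example 2.1.** Consider the scalar equation $dX=u\,dt+Du\,dW$. Let $\gamma=\sum_{k\le N}c_kH_k(1)/k!$ and $c_{N+1}=0$. In (2) we have $R=\sum c_kH_k/k!$ and $r=\sum c_{k+1}H_k/k!$. Hence
$$
\|\gamma\|^2=\sum_{k\le N}\frac{c_k^2}{k!},\qquad \|\mathcal T^*\gamma\|^2=\sum_{k\le N}\frac{(c_k+Dc_{k+1})^2}{(k+1)!}.
$$
If $D=0$, then $\lambda_1(N)=1/(N+1)$. If $D\ne0$, the choice $c_k=(-D)^{-k}$ gives $\lambda_1(N)\le D^{-2N}/(N+1)!$. The cause is the budget identity: $\mathbb E[X(1)e^{-W(1)/D}]$ does not depend on $u$.

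**Example 2.2.** For $\omega\ge0$, consider
$$
dX_1=(-\omega^2X_2+u)\,dt,\qquad dX_2=X_1\,dt+u\,dW. \tag{3}
$$
Here $\det K(z)=1+\omega^2z^2$. So the mean dynamics are controllable after every constant Girsanov change of drift. However, if $\omega>0$ and $z=\pm \mathrm i/\omega$, Itô's formula shows that $\mathbb E[(X_2(1)-zX_1(1))e^{zW(1)}]$ does not depend on $u$. Example 4.2 computes the effect on $\Gamma_N$.

## 3 Reachable Targets and the Kalman Condition

We first reduce to the case
$$
\mathcal H=\mathrm{Id},\qquad \mu=0,\qquad T=1. \tag{4}
$$
Replacing $\mathcal H$ by the identity changes the quadratic form of $\Gamma_N$, and hence each eigenvalue, by a factor bounded above and below.

Next put $\mathcal E(t)=e^{\mu W(t)-\mu^2t}$ and $d\mathbb Q=\mathcal E(T)^2d\mathbb P$. Under $\mathbb Q$, the process $W(t)-2\mu t$ is a Brownian motion. The pair $(X/\mathcal E,u/\mathcal E)$ solves (1), driven by this Brownian motion, with coefficients
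$$
A+\mu C-\tfrac{\mu^2}2I,\qquad B+\mu D,\qquad C-\mu I,\qquad D.
$$
Division by $\mathcal E$ is an isometry from the $L^2$ spaces under $\mathbb P$ onto those under $\mathbb Q$. It turns the $\eta_k$ into the weights with $\mu=0$. The new Kalman blocks are
$$
\widetilde K_j(z)=\sum_{i\le j}\binom ji\Big(-\mu z-\frac{\mu^2}2\Big)^{j-i}K_i(z+\mu).
$$
Thus $\widetilde K(z)$ is $K(z+\mu)$ times a unimodular matrix, and $\widetilde M(1/z)=M(1/(z+\mu))(I+O(1/z))$ as $z\to\infty$. The zeros become $z_k-\mu$ and the $\kappa_i$ are unchanged.

Finally, rescaling time to $[0,1]$ replaces $K_j(z)$ by $T^{j+1}K_j(z/\sqrt T)$ and multiplies the control norm by a constant. So after the reduction the zeros are $\sqrt T(z_k-\mu)$, and the $\kappa_i$ are the same. We work under (4) in the constructions below and in the proofs of Theorems 3.1–4.2.

For an integer $\sigma\ge0$, let $\mathbb F_\sigma$ be the Hilbert space of real power series $f=\sum f_kz^k$ with
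$$
\|f\|_\sigma^2=\sum_k(k+\sigma)!\,|f_k|^2<\infty.
$$
Its elements are entire, and $\|z^\sigma f\|_0=\|f\|_\sigma$. Let $\mathcal P_N\subset\mathbb F_0^n$ be the space of polynomials of degree at most $N$, and let $\Pi_N$ be the truncation onto it.

For a square-integrable random vector $\chi$, put $\widehat\chi(z)=\mathbb E[\chi e^{zW(1)-z^2/2}]$. Its coordinates in the orthonormal basis $z^k/\sqrt{k!}$ are $\mathbb E[\chi\eta_k]$. So $\widehat\chi$ depends only on $\mathbb E[\chi\mid W(1)]$, and the transform identifies $L^2(\sigma(W(1));\mathbb R^n)$ isometrically with $\mathbb F_0^n$. Setting $\mathcal Lu=\widehat{\mathcal Tu}$, we have
$$
\Gamma_N=(\Pi_N\mathcal L)(\Pi_N\mathcal L)^*\quad\text{on }\mathcal P_N. \tag{5}
$$

The next proposition eliminates the time variable.

**Proposition 3.1.** *Let $\mathcal G=\bigoplus_{j=0}^{n-1}\mathbb F_{2j+1}^m$. There is a bounded linear surjection $\Psi:\mathcal U\to\mathcal G$ such that $(\mathcal Lu)(z)=K(z)(\Psi u)(z)$.*

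*Proof.* For $u\in\mathcal U$, put
$$
v(t,z)=\mathbb E[u(t)e^{zW(t)-z^2t/2}]=\sum_kv_k(t)z^k,\qquad v_k(t)=\frac{\mathbb E[u(t)H_k(t)]}{k!}.
$$
By Bessel's inequality, $u\mapsto v$ is a contraction into the Hilbert space $\mathcal V$ with norm
$$
\|v\|^2=\sum_kk!\int_0^1t^{-k}|v_k(t)|^2dt.
$$
It is onto, since $u=\sum_kt^{-k}v_kH_k$ is a preimage of $v$. Applying Itô's formula to $X(t)e^{zW(t)-z^2t/2}$ and taking expectations gives
$$
(\mathcal Lu)(z)=\int_0^1e^{(1-t)(A+zC)}(B+zD)v(t,z)\,dt. \tag{6}
$$

The polynomial $\det(sI-A-zC)$ is monic in $s$ and has total degree $n$. Write the remainder of $s^i$ modulo this polynomial as $\sum_{j<n}\chi_{ij}(z)s^j$. For $i<n$, the remainder is $s^i$. By induction on $i$, we have $\deg\chi_{ij}\le i-j$, and the absolute values of all coefficients of the remainder sum to at most $c^i$ for a constant $c$. By the Cayley–Hamilton theorem, (6) equals $K(z)(\Phi v)(z)$, where
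$$
(\Phi v)_j=I_jv+\sum_{i\ge n}\chi_{ij}I_iv,\qquad I_iv=\int_0^1\frac{(1-t)^i}{i!}v(t,\cdot)\,dt. \tag{7}
$$
It remains to show that $\Phi:\mathcal V\to\mathcal G$ is bounded and onto.

*The sum in (7) is compact.* We have $\int_0^1t^k(1-t)^{2i}dt=k!(2i)!/(k+2i+1)!$. Cauchy–Schwarz therefore gives $\|I_iv\|_{2i+1}\le2^i\|v\|$. For $i>j$ and $0\le p\le i-j$, multiplication by $z^p$ from $\mathbb F_{2i+1}$ to $\mathbb F_{2j+1}$ is a weighted shift with squared weights
$$
\frac{(k+p+2j+1)!}{(k+2i+1)!}\le\frac{(k+i+j+1)!}{(k+2i+1)!}\le\frac1{(i-j)!}.
$$
These weights tend to zero as $k\to\infty$. So $\chi_{ij}I_i:\mathcal V\to\mathbb F_{2j+1}^m$ is compact, with norm at most $(2c)^i/\sqrt{(i-j)!}$. These bounds are summable in $i$. Hence $\Phi$ is a compact perturbation of the bounded operator $\Phi_0=(I_0,\dots,I_{n-1})$.

*The range of $\Phi$ is closed.* In the orthonormal monomial basis of $\mathcal G$, the operator $\Phi_0\Phi_0^*$ is block diagonal. For each $k\ge0$ it has $m$ copies of the block
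$$
G_k=\left(\binom{i+j}i\frac{\sqrt{(k+2i+1)!\,(k+2j+1)!}}{(k+i+j+1)!}\right)_{0\le i,j<n}.
$$
Each $G_k$ is the Gram matrix of linearly independent functions. As $k\to\infty$, it tends to $\big(\binom{i+j}i\big)$, the Gram matrix of the functions $\tau^i/i!$ in $L^2((0,\infty),e^{-\tau}d\tau)$. So the $G_k$ are uniformly positive definite, and $\Phi_0$ is onto. A compact perturbation of a surjection has closed range.

*The range of $\Phi$ is dense.* Let $y\in\mathcal G$ be orthogonal to it. Test with $v=\varphi(t)z^kx$, where $\varphi\in C_c(0,1)$ and $x\in\mathbb R^m$. This shows that
$$
\tau\mapsto\sum_{i\ge0}\frac{\tau^i}{i!}\sum_{j<n}\langle\chi_{ij}z^kx,y_j\rangle_{2j+1}
$$
vanishes on $(0,1)$. The function is entire, because $\|\chi_{ij}z^k\|_{2j+1}\le c^i\sqrt{(k+i+j+1)!}$. For $j<n$, its $j$-th derivative at zero is $\langle z^kx,y_j\rangle_{2j+1}$. Hence $y=0$. ∎

A first consequence is a qualitative criterion, in the spirit of [4, 10].

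**Theorem 3.1.** *For every $N\ge0$, the matrix $\Gamma_N$ is invertible if and only if $\operatorname{rank}K(\mu)=n$.*

*Proof.* By (5) and Proposition 3.1, invertibility means that $\Pi_NK\mathcal G=\mathcal P_N$. Evaluating at $0$ shows that this requires $\operatorname{rank}K(0)=n$. Conversely, under this condition $Kg=f$ has a formal power series solution for every $f\in\mathcal P_N$. Truncating $g$ at degree $N$ gives an element of $\mathcal G$ with $\Pi_NKg=f$. ∎

From now on we assume this rank condition. We describe $K\mathcal G$ by two objects, corresponding to the two parts of Definition 2.1.

The first is the quotient space
$$
\mathcal Q=\mathbb R[z]^n\big/K\,\mathbb R[z]^{nm}.
$$
Let $\pi$ be the quotient map, and let $Z$ be multiplication by $z$ on $\mathcal Q$. By the Smith form of $K$, we have $\dim\mathcal Q=\nu$, and $Z$ has characteristic polynomial $\Delta$. In particular, $Z$ is invertible. By the Cayley–Hamilton theorem, $\pi\mathcal P_\nu=\mathcal Q$. The formula $\pi f=\sum_kZ^k\pi f_k$ extends $\pi$ to a bounded map on $\mathbb F_0^n$. Since polynomials are dense in $\mathcal G$, this map vanishes on $K\mathcal G$.

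The second is a norm. The Smith form of $M$ gives
$$
M(\zeta)=U(\zeta)\,[\operatorname{diag}(\zeta^{\kappa_i}),0]\,Y(\zeta), \tag{8}
$$
where $U$, $U^{-1}$ and $Y$ are polynomial matrices and $Y(0)$ is invertible. Here the parts of the invariant factors that do not vanish at zero are absorbed into $Y$. Put $d=\deg U^{-1}$.

Let $\delta f=(f-f(0))/z$. On each $\mathbb F_\sigma$ we have $\|\delta^p\|\le1/\sqrt{p!}$. Hence $U(\delta)$ and $Y(\delta)$ are automorphisms of $\mathbb F_\sigma^n$ and $\mathbb F_\sigma^{nm}$, respectively. Moreover, $U(\delta)$ and its inverse preserve every $\mathcal P_N$. Define a Hilbert space by
$$
\|f\|_{\mathcal X}^2=\sum_{i=1}^n\big\|(U(\delta)^{-1}f)^{(i)}\big\|_{\kappa_i}^2,\qquad \mathcal X=\{f\in\mathbb F_0^n:\|f\|_{\mathcal X}<\infty\},
$$
where $(i)$ denotes the $i$-th component. Then $\|f\|_0\lesssim\|f\|_{\mathcal X}\lesssim\|f\|_\kappa$.

**Theorem 3.2.** *Assume (4) and $\operatorname{rank}K(0)=n$. Then*
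$$
\mathcal L\mathcal U=\{f\in\mathcal X:\pi f=0\},
$$
*and $\min\{\|u\|:\mathcal Lu=f\}\asymp\|f\|_{\mathcal X}$ on this space.*

*Proof.* The operator $\delta^p$ maps $\mathbb F_0$ boundedly onto $\mathbb F_p$. By (8), $M(\delta)$ therefore maps $\mathbb F_0^{nm}$ boundedly onto $\mathcal X$.

Define the isometry $\iota:\mathcal G\to\mathbb F_0^{nm}$ by $(\iota g)_j=z^{2j+1}g_j$. The definition of $M$ gives $Kg=M(\delta)\iota g$. So $K$ maps $\mathcal G$ boundedly into $\mathcal X\cap\ker\pi$.

Conversely, let $f=M(\delta)y$ satisfy $\pi f=0$. Write $y=\iota g+y'$ with $y'$ a polynomial. Then $f-Kg=M(\delta)y'$ is a polynomial in $\ker\pi$, so it equals $Kg'$ for a polynomial $g'$. Thus $K\mathcal G=\mathcal X\cap\ker\pi$. Proposition 3.1 and the open mapping theorem complete the proof. ∎

**Remark 3.1.** The space $\mathbb F_\sigma$ corresponds to the functions of $W(1)$ in the Malliavin–Sobolev space $\mathbb D^{\sigma,2}$. If $\nu=0$ and $\xi=0$, every such target in $\mathbb D^{\kappa,2}$ equals $\mathbb E[X(1)\mid W(1)]$ for some control. No smaller integer works, because $\mathbb F_\sigma^n\subset\mathcal X$ implies $\mathbb F_\sigma\subset\mathbb F_\kappa$.

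## 4 Spectrum of the Gram Matrix

By (5) and Theorem 3.2, for $f\in\mathcal P_N$,
$$
\|\Gamma_N^{-1/2}f\|_0=\min\{\|u\|:\Pi_N\mathcal Lu=f\}\asymp c_N(f), \tag{9}
$$
where
$$
c_N(f)=\inf\{\|F\|_{\mathcal X}:F\in\mathcal X,\ \pi F=0,\ \Pi_NF=f\}.
$$
Such an $F$ has the form $f-z^{N+1}h$ with $\pi h=Z^{-N-1}\pi f$. To measure the cost of this tail, define a seminorm on $\mathcal Q$ by
$$
E_N(v)=\inf\{\|z^{N+1}h\|_{\mathcal X}:h\in\mathbb F_0^n,\ z^{N+1}h\in\mathcal X,\ \pi h=v\}.
$$
The triangle inequality gives, for $N\ge1$,
$$
\big|c_N(f)-E_N(Z^{-N-1}\pi f)\big|\le\|f\|_{\mathcal X}\lesssim N^{\kappa/2}\|f\|_0. \tag{10}
$$

**Proposition 4.1.** *There are linear coordinates $\ell_1,\dots,\ell_\nu$ on $\mathcal Q$ and integers $w_i\ge0$ such that, for all $N\ge d$ and $v\in\mathcal Q$,*
$$
E_N(v)^2\asymp\sum_{i=1}^\nu(N+1+w_i)!\,|\ell_i(v)|^2.
$$

*Proof.* Let $L(z)=\operatorname{diag}(z^{\kappa_i})U(1/z)^{-1}$, and expand $L(z)h(z)=\sum_{p\ge-d}(L_ph)z^p$. For $N\ge d$ we have $U(\delta)^{-1}(z^{N+1}h)=z^{N+1}U(1/z)^{-1}h$. Therefore
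$$
\|z^{N+1}h\|_{\mathcal X}^2=\sum_{p\ge-d}(N+1+p)!\,|L_ph|^2. \tag{11}
$$
The matrix $L^{-1}$ is a polynomial in $1/z$, say of degree $d'$. Hence, uniformly in $k\ge0$,
$$
|h_k|\lesssim\sum_{p=k}^{k+d'}|L_ph|. \tag{12}
$$

For integers $w\ge0$, put
$$
\mathcal Q_w=\{\pi h:\ h\text{ is a polynomial and }L_ph=0\text{ for all }p\ge w\}.
$$
These subspaces increase to $\mathcal Q$, and $\mathcal Q_0=0$ by (12). Choose a basis $v_1,\dots,v_\nu$ and integers $w_i\ge0$ such that $\mathcal Q_w=\operatorname{span}\{v_i:w_i<w\}$ for every $w$. Let $(\ell_i)$ be the dual basis.

Since $v_i\in\mathcal Q_{w_i+1}$, formula (11) gives $E_N(v_i)^2\lesssim(N+1+w_i)!$. The upper bound follows because $E_N$ is a seminorm.

For the lower bound, fix $i$, and put
$$
w=w_i,\qquad s(h)^2=\sum_{p\ge w}(p-w)!\,|L_ph|^2.
$$
By (11), $\|z^{N+1}h\|_{\mathcal X}^2\ge(N+1+w)!\,s(h)^2$. It therefore suffices to prove $|\ell_i(\pi h)|\lesssim s(h)$.

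Write $h=h'+h''$, where $h'$ contains the terms of degree less than $w$. By (12),
$$
|h_k|\lesssim s(h)/\sqrt{(k-w)!}\qquad(k\ge w).
$$
Thus $|\pi h''|\lesssim s(h)$, and $|L_ph''|\lesssim s(h)$ for each fixed $p$. Since $L_ph'=0$ for $p\ge w+\kappa$, we obtain
$$
s(h')^2=\sum_{w\le p<w+\kappa}(p-w)!\,|L_ph-L_ph''|^2\lesssim s(h)^2.
$$
If $s(h')=0$, then $\pi h'\in\mathcal Q_w$, and so $\ell_i(\pi h')=0$. On a finite-dimensional space, a linear functional that vanishes on the kernel of a seminorm is bounded by a multiple of that seminorm. Applied to polynomials of degree less than $w$, this gives $|\ell_i(\pi h')|\lesssim s(h')\lesssim s(h)$. ∎

We can now prove the main result. Let $\beta_1(N)\le\dots\le\beta_l(N)$ be the increasing rearrangement of the $l$ numbers
$$
j^{-\kappa_i},\qquad 1\le j\le N+1,\quad1\le i\le n.
$$

**Theorem 4.1.** *Let Assumption 2.1 hold and let $\operatorname{rank}K(\mu)=n$. There are integers $\theta_1,\dots,\theta_\nu$, independent of the cost, such that, uniformly in $N\ge1$ and $1\le k\le l$,*
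$$
\lambda_k(N)\asymp
\begin{cases}
\dfrac{(T|z_k-\mu|^2)^N}{N!\,N^{\theta_k}},&k\le\nu,\\[2ex]
\beta_k(N),&k>\nu.
\end{cases}
$$
*In particular, $\lambda_{\nu+1}(N)\asymp N^{-\kappa}$ as $N\to\infty$.*

*Proof.* By Theorem 3.1, it suffices to consider large $N$. Write $s_1\ge s_2\ge\cdots$ for singular values.

*Step 1: separating $\nu$ eigenvalues.* Identify $\mathcal Q$ with $\mathbb R^\nu$ through the $\ell_i$, and put
$$
\Omega_N=\operatorname{diag}(N^{w_i/2})Z^{-N-1}.
$$
By Proposition 4.1,
$$
E_N(Z^{-N-1}\pi f)\asymp\sqrt{(N+1)!}\;|\Omega_N\pi f|.
$$
For $N\ge\nu$, the maps $\pi|_{\mathcal P_N}$ are uniformly bounded and have a common right inverse. Hence the first $\nu$ singular values of $\Omega_N\pi|_{\mathcal P_N}$ are comparable to those of $\Omega_N$, and the others vanish. By (9), (10) and the min–max principle, there are $c,c'>0$ such that
$$
c\sqrt{(N+1)!}\,s_k(\Omega_N)-c'N^{\kappa/2}\le\lambda_k^{-1/2}\le c'\sqrt{(N+1)!}\,s_k(\Omega_N)+c'N^{\kappa/2} \tag{13}
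$$
for $k\le\nu$. The same argument gives
$$
\lambda_{\nu+1}\gtrsim N^{-\kappa}. \tag{14}
$$

*Step 2: the case $k\le\nu$.* The product $s_1(\Omega_N)\cdots s_k(\Omega_N)$ is the norm of the exterior power $\wedge^k\Omega_N$. Put $G=\wedge^kZ^{-1}$. The row of $\wedge^k\Omega_N$ indexed by a $k$-element set $S$ is the corresponding row of $G^{N+1}$, multiplied by $N^{\sum_{i\in S}w_i/2}$.

By the Jordan form, each row of $G^{N+1}$ has norm $\asymp N^p\varrho^N$, where $p\ge0$ is an integer and $\varrho$ is the modulus of an eigenvalue of $G$. The largest $\varrho$ among the rows is the spectral radius of $G$, namely $|z_1\cdots z_k|^{-1}$. Taking the largest row gives an integer $m_k$ with
$$
\big(s_1(\Omega_N)\cdots s_k(\Omega_N)\big)^2\asymp N^{m_k}|z_1\cdots z_k|^{-2N}.
$$
With $m_0=0$, division yields $s_k(\Omega_N)^2\asymp N^{m_k-m_{k-1}}|z_k|^{-2N}$. The terms $N^{\kappa/2}$ in (13) are therefore negligible. This proves the first case with $\theta_k=1+m_k-m_{k-1}$. Undoing (4) replaces $z_k$ by $\sqrt T(z_k-\mu)$.

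*Step 3: the case $k>\nu$.* Let $f\in\mathcal P_{N-d}\cap\ker\pi$. Taking $F=f$ gives $c_N(f)\le\|f\|_{\mathcal X}$. Conversely, if $\Pi_NF=f$, then
$$
\Pi_{N-d}U(\delta)^{-1}F=U(\delta)^{-1}f,
$$
so $\|F\|_{\mathcal X}\ge\|f\|_{\mathcal X}$. Thus $c_N=\|\cdot\|_{\mathcal X}$ on a subspace of $\mathcal P_N$ of codimension at most $b=nd+\nu$.

The operator $U(\delta)$ and its inverse are uniformly bounded on $\mathcal P_N$, and $(j+\kappa_i)!/j!\asymp(j+1)^{\kappa_i}$. Hence the $k$-th largest eigenvalue of the form $\|\cdot\|_{\mathcal X}^2$ on $(\mathcal P_N,\|\cdot\|_0)$ is $\asymp1/\beta_k$. By (9) and interlacing,
$$
\lambda_k\lesssim\beta_{k+b}\quad(k\le l-b),\qquad \lambda_k\gtrsim\beta_{k-b}\quad(k>b).
$$
All the $\beta_k$ lie in $[(N+1)^{-\kappa},1]$, and they include $j^{-\kappa}$ for every $j\le N+1$. So $\beta_{k+1}\le2^\kappa\beta_k$, and the shifts by $b$ affect only the constants.

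Two ranges remain. For $k>l-b$, we have $\lambda_k\le\|\mathcal L\|^2\lesssim1=\beta_l\lesssim\beta_k$. For $\nu<k\le b$, inequality (14) gives $\lambda_k\gtrsim\beta_1\gtrsim\beta_k$. ∎

**Remark 4.1.** Since $M(0)=[D,0,\dots,0]$, we have $\kappa=0$ exactly when $\operatorname{rank}D=n$. So the $\Gamma_N$ are uniformly invertible if and only if $\operatorname{rank}D=n$ and $K(z)$ has rank $n$ for every complex $z$. The first requirement is Peng's necessary condition for exact controllability [7].

At the other extreme, let $C=D=0$ with $(A,B)$ controllable. Then $\kappa=2j+1$, where $j$ is the least integer with $\operatorname{rank}[B,\dots,A^jB]=n$. This is Seidman's exponent [12], with $1/N$ in the role of the horizon.

We next return to Problem 2.1. Let $\mathcal R=\{\mathbb E[X(T)\mid W(T)]:u\in\mathcal U\}$, an affine subspace of $L^2(\sigma(W(T));\mathbb R^n)$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the closure $\overline{\mathcal R}$ has codimension $\nu$. For a fixed target $\eta$, the following hold as $N\to\infty$.*

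(I) *If $\eta\in\mathcal R$, then $V_N$ is bounded. The optimal controls converge in $\mathcal U$ to the minimizer of $J$ subject to $\mathbb E[X(T)\mid W(T)]=\eta$.*

(II) *If $\eta\in\overline{\mathcal R}\setminus\mathcal R$, then $V_N\to\infty$ at most polynomially fast.*

(III) *If $\eta\notin\overline{\mathcal R}$, then $V_N=N!\,(T|z_k-\mu|^2)^{-N}N^{O(1)}$ for some $k\le\nu$.*

*Proof.* The optimal controls $u_N$ are the $\mathcal H$-orthogonal projections of $u^\circ$ onto a decreasing sequence of closed affine subspaces. For $N'\ge N$,
$$
\langle\mathcal H(u_{N'}-u_N),u_{N'}-u_N\rangle=V_{N'}-V_N.
$$
Hence $V_N$ is bounded exactly when the intersection of these subspaces is nonempty, that is, when $\eta\in\mathcal R$. In that case $u_N$ converges to the projection onto the intersection. This proves (I) and the divergence in (II).

Now normalize as in (4), and let $f$ be the transform of $\eta-X^\circ(1)$. Since $\pi\mathcal P_\nu=\mathcal Q$, the polynomials in $\ker\pi$ are dense in $\ker\pi$. By Theorem 3.2, $\eta\in\overline{\mathcal R}$ if and only if $\pi f=0$. This gives the codimension.

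We have $V_N-J(u^\circ)\asymp c_N(\Pi_Nf)^2$ and
$$
Z^{-N-1}\pi\Pi_Nf=Z^{-N-1}\pi f-\pi\delta^{N+1}f.
$$
Since $\|\delta^{N+1}f\|_0^2\le\|f\|_0^2/(N+1)!$, Proposition 4.1 bounds $E_N(\pi\delta^{N+1}f)$ by a constant times a power of $N$. By (10), the difference $c_N(\Pi_Nf)-E_N(Z^{-N-1}\pi f)$ is therefore polynomially bounded.

If $\pi f=0$, this proves (II). Otherwise the Jordan form gives $|Z^{-N-1}\pi f|=|z_k|^{-N}N^{O(1)}$ for some $k$, and Proposition 4.1 proves (III). ∎

The dichotomy persists when the weights depend on finitely many values of the path.

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, fix $0<t_1<\dots<t_a=T$ with $a\ge2$. Take an orthonormal basis of the weights $e^{\mu W(T)}p(W(t_1),\dots,W(t_a))$, where $p$ is an $\mathbb R^n$-valued polynomial of degree at most $N$. The smallest eigenvalue of its Gram matrix is $\asymp N^{-\kappa}$ if $\nu=0$, and is $e^{-N\log N+O(N)}$ if $\nu>0$. The constants may depend on the $t_i$.*

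*Proof.* The family contains the weights of Problem 2.1, so Theorem 4.1 gives the upper bounds.

For the lower bounds, take $\mathcal H=\mathrm{Id}$. Let $\gamma_i'$ and $\Gamma_N'$ be the weights and Gram matrix of Problem 2.1 on $[t_{a-1},T]$, built from $W(\cdot)-W(t_{a-1})$. Every weight in the family has the form $\gamma=\sum_ic_i\gamma_i'$, where $c$ is $\mathcal F_{t_{a-1}}$-measurable and $\mathbb E|c|^2=\|\gamma\|^2$.

On $[t_{a-1},T]$, the solution of (2) is the same combination of the solutions for the $\gamma_i'$. Those solutions are independent of $c$. Therefore
$$
\|\mathcal T^*\gamma\|^2\ge\mathbb E\langle\Gamma_N'c,c\rangle\ge\lambda_{\min}(\Gamma_N')\|\gamma\|^2.
$$
Apply Theorem 4.1 with horizon $T-t_{a-1}$. ∎

The number of inputs decides which alternative is typical.

**Proposition 4.2.** *Fix $\mu$. For $(A,B,C,D)$ outside a proper algebraic subset, $\operatorname{rank}K(\mu)=n$ and $\kappa_i=\lfloor(i-1)/m\rfloor$. Moreover, $\nu=n(n+1)/2$ if $m=1$, and $\nu=0$ if $m\ge2$. In the latter case, $\lambda_1(N)\asymp N^{1-\lceil n/m\rceil}$.*

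*Proof.* The rank condition is generic. So is the linear independence of the first $n$ columns of $[D,CD,\dots,C^{n-1}D]$. If $x_p$ is the $p$-th column of this matrix, the $p$-th column of $M$ is $\zeta^{\lfloor(p-1)/m\rfloor}(x_p+O(\zeta))$. The description of the $\kappa_i$ by minors gives their values.

If $m=1$, the same independence shows that $\det K$ has degree $n(n+1)/2$.

If $m\ge2$, let $\Delta_1,\Delta_2$ be the minors of $K$ formed using only the first input and only the second input, respectively. Regard both as polynomials of formal degree $n(n+1)/2$. Their resultant is a polynomial in the data, and $\nu=0$ whenever it is nonzero.

To see that it is not identically zero, take $Ae_i=e_{i+1}$ for $i<n$, $Ae_n=0$ and $C=A^\top$. Let the first two columns of $B+zD$ be $e_1$ and $ze_n$. Then $\Delta_1=1$ and $\Delta_2=\pm z^{n(n+1)/2}$, so the resultant is $\pm1$. ∎

We close with two illustrations of Theorem 4.1.

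**Example 4.1.** The two worked examples in [1, Section 4] have $n=m=2$ and $T=1$. Their weights $e^{W(1)-1}e_i$ are our $\eta_0e_i$ with $\mu=1$. They lie on opposite sides of the dichotomy.

For $dX=\frac12X\,dt+(X+u)\,dW$, we have $\Delta(z)=z^2$ and $\kappa=0$. After normalization, $Z=-I$ and the constants span $\mathcal Q$, so $w_1=w_2=0$. By (13), two eigenvalues are $\asymp1/(N+1)!$. All the others are $\asymp1$.

For $dX=(-\frac12X+u)\,dt+X\,dW$, we have $\nu=0$ and $\kappa_1=\kappa_2=1$. Hence $\lambda_1(N)\asymp1/N$.

**Example 4.2.** For system (3) with $T=1$ and $\mu=0$,
$$
K(z)=I+zA,\qquad
M(\zeta)=\begin{bmatrix}\zeta&1\\1&0\end{bmatrix}\begin{bmatrix}1&\zeta^3\\0&-\zeta^2(\omega^2+\zeta^2)\end{bmatrix}.
$$

If $\omega=0$, then $\nu=0$ and $(\kappa_1,\kappa_2)=(0,4)$, so $\lambda_1(N)\asymp N^{-4}$. Without the noise term, the order would be $N^{-3}$ by Remark 4.1.

This system is nevertheless not approximately controllable. Solve $dR_1=-R_2\,dt+dW$ and $dR_2=-R_1\,dW$ forward from zero. By (2), $\mathcal T^*R(1)=0$, and $R(1)\ne0$ because $r\ne0$. So polynomial conditioning does not require approximate controllability.

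If $\omega>0$, then $z_{1,2}=\pm\mathrm i/\omega$ and $(\kappa_1,\kappa_2)=(0,2)$. In Proposition 4.1,
$$
Lh=\big(h^{(2)},\ z^2h^{(1)}-zh^{(2)}\big)^\top.
$$
It follows that $\mathcal Q_1=0$, $\mathcal Q_2=\mathbb R\,\pi e_2$ and $\mathcal Q_3=\mathcal Q$. Hence the $w_i$ are $1$ and $2$. Identifying $\mathcal Q$ with the constants gives $Z^{-1}=-A$, and $A^2=-\omega^2I$. Therefore
$$
\lambda_1(N)\asymp\frac{\omega^{-2N}}{(N+3)!},\qquad \lambda_2(N)\asymp\frac{\omega^{-2N}}{(N+2)!},\qquad \lambda_3(N)\asymp N^{-2}.
$$

## 5 Conclusions

For constant state coefficients, one Brownian motion and Hermite weights, the matrix $K(z)$ governs the invertibility assumption of [1]. Its value at $\mu$ decides invertibility. When invertibility holds, its complex rank drops give the factorially small eigenvalues, and its weighted behavior at infinity gives all the others. For a fixed target, the optimal value is then bounded, diverges at most polynomially, or diverges factorially.

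Time-dependent or random state coefficients are not covered. The case of several Brownian motions also remains open here: $K$ then depends on several complex variables, and the Smith form is no longer available.
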